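# Query-optimal Attack on Output Perturbation Sanitizers for Real-valued Datasets

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A curator holds one sensitive value for each of $n$ individuals, and users ask for the sum of these values over subsets of their choice. Under *output perturbation*, a basic method of Statistical Disclosure Control, the curator changes each sum by at most a public amount $\tau$ before releasing it. A small $\tau$ keeps the replies useful, but it may also let a user rebuild the database.

Merener [16], building on Dinur and Nissim [5], proved that $o(n\log n)$ queries and polynomial time suffice to rebuild the database whenever $\tau\in o(\sqrt n)$. That theorem covers binary and real-valued databases and four measures of error. We show, in the same model, that $o(n\log n)$ queries suffice exactly when $\tau\in o(\sqrt{n\log n})$. More generally, we find how many queries are needed for every perturbation above $\sqrt n$ that polynomial time can overcome.

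In this model the sanitizer is a function of the query, and the adversary is an algorithm that uses it as an oracle. The attacks of [5, 16] fix all their queries in advance. Ours chooses some queries after seeing replies. The definitions of [16] allow this, and we prove that the improvement is impossible without it.

### 1.1 Related work

For perturbation $o(\sqrt n)$, the number of queries was reduced to $O(n)$ by Dwork, McSherry and Talwar [6], who also tolerate a constant fraction of arbitrary replies, and by Dwork and Yekhanin [9], who use the Hadamard transform. Extensions appear in [4, 14], and the connection with discrepancy is developed in [17].

More queries overcome more noise. The best trade-off we know of is recorded in the survey [8]: $t\ge 2n$ random queries defeat perturbation $o(\sqrt{n\log(t/n)})$. With $n\log n$ queries this gives $o(\sqrt{n\log\log n})$, and perturbation of order $\sqrt{n\log n}$ takes $n^{1+\Omega(1)}$ queries. These attacks are all non-adaptive.

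A sanitizer is also an approximately linear set function. The learning algorithms of Chierichetti et al. [3] and of Feige, Feldman and Talgam-Cohen [10] for such functions are non-adaptive as well. Filmus, Moran and Nesterova [11] study an adaptive reconstruction game whose queries are arbitrary unit vectors.

The weakness of mechanisms without memory is known in other settings. Dwork, Naor and Vadhan [7] separate stateless from stateful differentially private mechanisms, and Hardt and Woodruff [13] break fixed linear sketches with adaptive queries.

Several of our tools are borrowed. We start from the estimate of [9]. We sample gradients of a smoothed function, as in zeroth-order optimization [12, 15]. We integrate a derivative along a path of product measures, as in the fingerprinting lemma [1]. Our lower bounds use Assouad's method, and the observation of [5] that true answers on a random database are usually close to their means.

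### 1.2 This work

Fix $\zeta>0$. For $t\ge Cn$ and $\tau\ge C\ln^2t$, where $C$ depends only on $\zeta$, we give an adversary that makes $t$ queries and runs in time $O(nt)$. For every sanitizer and every database $d$, its output $c$ satisfies
$$\|c-d\|_2^2\le\tau^2\max\Big\{\frac{Cn}{t},\ \frac{2+\zeta}{\ln t}\Big\}$$
except with negligible probability. The gain is that $\ln t$ appears in place of $\ln(t/n)$.

For each error measure of [16] and each relative error $\epsilon<1/2$, Section 3 gives an explicit constant $\kappa$. It equals $\epsilon^2$ for the $l_1$ and $l_2$ metrics. Put $\Lambda=2\tau^2/(\kappa n)$. When $\tau/\sqrt n\to\infty$ and $\tau\in O(\sqrt{n\log n})$, our main result, Theorem 12, gives the following bounds.

| Adversary | Number of queries |
|---|---|
| Ours, in polynomial time | $O(\tau^2+e^{(1+\zeta)\Lambda})$ |
| Any adversary | $\Omega(\tau^2+e^{(1-\zeta)\Lambda})$ |
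| Any non-adaptive adversary | at least $n\cdot e^{(1-\zeta)\Lambda}$ |

So the constant in the exponent is exact, and the exponential cost is no longer multiplied by $n$. For example, if $\tau^2=0.49\,\kappa n\ln n$, we use $O(n\log n)$ queries, while every non-adaptive attack needs $n^{1.98-o(1)}$. If $\tau\in o(\sqrt{n\log n})$, two rounds of queries already attain the optimum $\Theta(\tau^2)$.

The reason for the saving is as follows. With large perturbation, a sanitizer can give uninformative replies to all but about an $e^{-\Lambda}$ fraction of the queries. A non-adaptive adversary pays this factor for each useful reply. We show that there are queries whose whole neighborhoods are informative, and that they can be recognized cheaply. After finding one, the adversary samples its neighborhood and learns about all $n$ records at once.

### 1.3 Organization of the paper

Section 2 recalls the model. Section 3 reduces the four error measures to the Euclidean one. Section 4 describes the attack, proves the lower bounds and derives the main theorem. Section 5 discusses the scope of the results. Three probabilistic lemmas are proved in the Appendix (Section 6).

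## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|=\|\cdot\|_2$. The map $\Pi$ clips each coordinate to $[0,1]$, so it moves no coordinate away from any point of $[0,1]^n$. For $y\in[-1,1]^n$, let $\mu_y$ be the product distribution on $\{\pm1\}^n$ with mean $y$. Hoeffding's lemma gives
$$E_{s\sim\mu_y}e^{\langle s-y,v\rangle}\le e^{\|v\|^2/2}\qquad(v\in\mathbb R^n).\tag{2.1}$$
Oracle calls, elementary operations on reals and tosses of biased coins each take unit time.

**Definition 1.** A *database* is a vector $d\in D^n$, where $D=\{0,1\}$ or $D=[0,1]$. A *sanitizer with perturbation $\tau$* is a real function $A_d$ on the subsets $q\subseteq[n]$ such that $|A_d(q)-\sum_{i\in q}d_i|\le\tau$ for all $q$. An *assembled sanitizer* specifies such a function, with $\tau=\tau(n)$, for every $n$ and $d$.

**Definition 2.** An *adversary* is a randomized algorithm $M$ that knows $n$ and $\tau$ and has oracle access to $A_d$. It uses $j$ *rounds* if it submits its queries in $j$ batches, each depending only on its coins and on earlier replies. It is *non-adaptive* if $j=1$.

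Let $dist$ be an error measure, and let $\Delta^n_{dist}$ be its largest value on the databases of size $n$.

**Definition 3.** An adversary $M$ *$\epsilon$-defeats perturbation $\tau$* if there is a negligible function $p$, meaning $p(n)=n^{-\omega(1)}$, such that
$$P[dist(M^{A_d}(1^n),d)\ge\epsilon\Delta^n_{dist}]\le p(n)$$
for all $n$, all $d\in D^n$ and all sanitizers $A_d$ with perturbation $\tau(n)$.

If such an $M$ runs in polynomial time, then every assembled sanitizer with perturbation $\tau$ causes an *$\epsilon$-privacy-breach* in the sense of [16].

Our adversary keeps an estimate $c\in[0,1]^n$. Put $u=d-c\in[-1,1]^n$ and $T=2\tau$. For $s\in\{\pm1\}^n$, two queries give the value
$$F(s)=A_d(\{i:s_i=1\})-A_d(\{i:s_i=-1\})-\langle s,c\rangle .$$
Extend $F$ to $[-1,1]^n$ by $F(y)=E_{s\sim\mu_y}F(s)$. This extension is a multilinear polynomial, and
$$|F(y)-\langle y,u\rangle|\le T\qquad(y\in[-1,1]^n).\tag{2.2}$$

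## 3 Choosing the $dist$ function

Fix $\epsilon\in(0,1/2)$. To each error measure we attach a constant $\kappa$ and a randomized rounding $c\mapsto c'\in D^n$. The rounding treats the coordinates independently.

### 3.1 Binary Databases

Here $dist$ is the Hamming distance, $\Delta^n_{dist}=n$, and we set $\kappa=\epsilon/2$. Let $c'_i=1$ with probability $c_i^2/(c_i^2+(1-c_i)^2)$, and $c'_i=0$ otherwise. The denominator is at least $1/2$, so
$$P[c_i'\ne d_i]\le2(c_i-d_i)^2.$$

### 3.2 Real-valued Databases

For the $l_1$ metric $\Delta^n_{dist}=n$, and for the $l_2$ metric $\Delta^n_{dist}=\sqrt n$. In both cases we set $\kappa=\epsilon^2$ and $c'=c$.

For $dist_\gamma(x,y)=|\{i:|x_i-y_i|\ge\gamma\}|$, with $0<\gamma\le1/2$, we have $\Delta^n_{dist}=n$ and set $\kappa=2\gamma^2\epsilon$. (An attack for $\gamma=1/2$ also works for larger $\gamma$.) Let $c'=\Pi(c+\xi)$, where each $\xi_i$ has density $(\gamma-|y|)/\gamma^2$ on $[-\gamma,\gamma]$. The density is at most $(\gamma-y)/\gamma^2$ for all $y\le\gamma$. By symmetry,
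$$P[|c'_i-d_i|\ge\gamma]\le P[\xi_i\ge\gamma-|c_i-d_i|]\le\frac{(c_i-d_i)^2}{2\gamma^2}.$$

### 3.3 Two common properties

In all four cases, $\kappa n$ is the critical squared Euclidean error in the following two senses.

**(R)** Fix $\kappa'<\kappa$. If $\|c-d\|^2\le\kappa'n$, then $P[dist(c',d)\ge\epsilon\Delta^n_{dist}]\le e^{-\Omega(n)}$.

For the two norms, this follows from $\|\cdot\|_1\le\sqrt n\|\cdot\|$. For the two counting measures, $dist(c',d)$ is a sum of independent indicators with mean at most $(\kappa'/\kappa)\epsilon n$, and Hoeffding's inequality applies.

**(H)** Fix $\kappa'>\kappa$. There are constants $\beta>0$ and $h\in(0,1/2]$ and, for large $n$, a family of databases
$$d(z)=b+h(z_1,\dots,z_k,0,\dots,0),\qquad z\in\{\pm1\}^k,$$
with $k\in\Omega(n)$ and $kh^2\le\kappa'n$. Moreover, each $c$ determines a vector $w(c)\in[-1,1]^k$ such that
$$dist(c,d(z))<\epsilon\Delta^n_{dist}\ \Rightarrow\ \langle w(c),z\rangle\ge\beta k.\tag{3.1}$$

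To verify this, take $\epsilon'\in(\epsilon,1/2)$ close enough to $\epsilon$. Let $b_i=1/2$ for $i\le k$ and $b_i=0$ otherwise.

*Norms.* Take $k=n$ and $h=\epsilon'$, and let $w_i$ be $(c_i-1/2)/h$ clipped to $[-1,1]$. For either norm, the premise of (3.1) gives $\epsilon n>\|c-d(z)\|_1\ge h(n-\langle w,z\rangle)$.

*Counting measures.* Take $k=\lfloor2\epsilon'n\rfloor$ and $h=\gamma$, with $h=1/2$ in the binary case. Let $w_i=1$ if $c_i\ge1/2$, and $w_i=-1$ otherwise. Each $i$ with $w_i\ne z_i$ counts as an error, so the premise gives $\langle w,z\rangle>k-2\epsilon n$.

This proves (H). By (2.1) and (3.1), for every fixed $c$ and uniform $z$,
$$P_z[dist(c,d(z))<\epsilon\Delta^n_{dist}]\le e^{-\beta^2k/2}.\tag{3.2}$$

## 4 Results

Fix $\eta\in(0,1/2]$ and put $r=1-\eta$. For a *center* $x\in\{\pm1\}^n$, define
$$G(x)=(\nabla F)(rx).$$
The next lemma takes the place of the Disqualifying Lemma of [5, 16]. It says that, whatever the sanitizer does, enough centers have a gradient that correlates with $d-c$. This lemma and the following one are proved in the Appendix.

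**Lemma 4** (Steering Lemma). *Assume $\|u\|\le T$.*

*(a) Every center satisfies $\|G(x)\|\le2T/\sqrt\eta$.*

*(b) If $0<\sigma\le\|u\|$ and $T\le\eta r^2\sigma^2$, then a uniformly random center satisfies $\langle G(x),u\rangle\ge\eta\sigma^2/2$ with probability at least*
$$\varphi_\sigma=\Big(\frac{\eta^{3/2}\sigma^2}{4T^2}\Big)^{1+1/\eta}\exp\Big(-\frac{T^2}{2r^6\sigma^2}\Big).$$

To estimate $G(x)$, draw $s^1,\tilde s^1,\dots,s^m,\tilde s^m$ independently from $\mu_{rx}$ and set
$$g_m(x)=\frac1m\sum_{j=1}^m\frac{(F(s^j)-F(\tilde s^j))(s^j-\tilde s^j)}{2(1-r^2)}.$$

**Lemma 5.** *There is an absolute constant $C_0\ge1$ such that the following hold when $\|u\|\le T$ and $L\ge1$.*

*(a) If $m\ge L$ and $v$ is a fixed unit vector, then $|\langle g_m(x)-G(x),v\rangle|\le C_0T\eta^{-1}\sqrt{L/m}$, except with probability $2e^{-L}$.*

*(b) If $m\ge2n+L$, then $\|g_m(x)-G(x)\|\le2C_0T\eta^{-1}\sqrt{(2n+L)/m}$, except with probability $2e^{-L}$.*

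*Both remain true if the $m$ terms use different fixed centers and $G(x)$ is replaced by the average of $G$ over those centers.*

**The attack.** Let $L\ge1$, and let the target error $\delta>0$ satisfy
$$\delta\le T,\qquad\delta^4\ge2^{14}T^3/\eta^3.\tag{4.1}$$
These conditions force $T\ge1$, and hence $\delta^2\ge128T/\eta$. So $T\le\eta r^2\sigma^2$ for every $\sigma\ge\delta$, as Lemma 4(b) requires. For a scale $\sigma\in[\delta,T]$, put
$$a=\frac{\eta\sigma^2}{8},\qquad R=\frac a{4T},\qquad m=\Big\lceil L\Big(\frac{2C_0T}{\eta R}\Big)^2\Big\rceil,\qquad B=\frac{2+2C_0}{\eta}.$$

The adversary must recognize a good center without knowing $u$, and with far fewer than $n$ queries. It does so by turning a rough estimate of the gradient into new queries. The *score* $W(x)$ is computed as follows. Compute $g=g_m(x)$, and obtain $\bar g$ by replacing every entry of absolute value above $R$ with zero. Then let $W(x)$ be $R$ times the average of $F$ over $m$ fresh samples from $\mu_{\bar g/R}$.

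**Lemma 6.** *If $\|u\|\le T$, then for every center $x$ we have $|W(x)-\langle G(x),u\rangle|\le a$, except with probability $2(n+2)e^{-L}$.*

*Proof.* Write $G=G(x)$. Apply Lemma 5(a) to the $n$ coordinate directions and to the direction of $u$. Except with probability $2(n+1)e^{-L}$,
$$\|g-G\|_\infty\le R/2,\qquad|\langle g-G,u\rangle|\le RT/2=a/8.$$
If $|g_i|>R$, then $|G_i|>R/2$, and so $|g_i|\le2|G_i|\le4G_i^2/R$. Using $\|u\|_\infty\le1$, Lemma 4(a) and (4.1), we get
$$|\langle g-\bar g,u\rangle|\le\frac{4\|G\|^2}{R}\le\frac{64T^3}{\eta a}\le\frac a4.$$
Now condition on $\bar g$. By (2.1), the average of $\langle s,u\rangle$ over the fresh samples is within $T$ of $\langle\bar g,u\rangle/R$, except with probability $2e^{-m/2}\le2e^{-L}$. Then (2.2) gives $|W(x)-\langle\bar g,u\rangle|\le2RT=a/2$. The three errors add up to less than $a$. □

**Algorithm $M$**; input $1^n$; parameters $\eta,\delta,L$; oracle $A_d$; output $c$.

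(1) Let $N\in[n,2n)$ be a power of two, and let $H$ consist of $n$ columns of the $N\times N$ Hadamard matrix. With $c=0$, evaluate $F$ on the rows of $H$ to obtain $y\in\mathbb R^N$. Set $c=\Pi(H^\top y/N)$.

(2) Let $\ell=\lfloor\log_2(T/\delta)\rfloor$. For $\sigma=2^\ell\delta,\dots,2\delta,\delta$, repeat the following $J=\lceil(2\sigma BT/a)^2\rceil$ times, with $F$ always defined by the current $c$.

- Draw $\lceil L/\varphi_\sigma\rceil$ independent uniform centers and compute their scores.
- If some center has $W(x)\ge3a$, take the first such $x$. Compute $g=g_{2n+m}(x)$ from fresh samples, and replace $c$ by $\Pi\big(c+ag/(BT)^2\big)$.

(3) Output $c$.

**Lemma 7.** *Assume (4.1) and put $K=T/\delta$. For a constant $C_\eta$ depending only on $\eta$, the algorithm makes at most*
$$Q=C_\eta\big(nK^2+L^2e^{K^2/(2r^7)}\big)$$
*queries and takes time $O(nQ)$. Its output satisfies $\|c-d\|\le\delta$, except with probability $O(nQe^{-L})$.*

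*Proof.* We have $H^\top H=NI$ and $\|y-Hd\|\le T\sqrt N$. Hence $\|u\|\le T$ after step (1), as in [9].

Consider an iteration that starts with $\|u\|\le T$, and condition on the past. Call the iteration *regular* if the following hold:

- all its scores are accurate to within $a$;
- if $\|u\|\ge\sigma$, some center drawn has $\langle G(x),u\rangle\ge4a$;
- if an update is made, then $|\langle g-G(x),u\rangle|\le a$ and $\|g\|\le BT$.

By Lemma 6, the first condition fails with probability at most $2(n+2)e^{-L}$ per center. By Lemma 4(b), the second fails with probability at most $e^{-L}$. By Lemmas 4(a) and 5, the third fails with probability at most $4e^{-L}$.

An update in a regular iteration has $\langle G(x),u\rangle\ge2a$, and so $\langle g,u\rangle\ge a$. Therefore
$$\|u_{\rm new}\|^2\le\Big\|u-\frac{ag}{(BT)^2}\Big\|^2\le\|u\|^2-\frac{a^2}{(BT)^2}.\tag{4.2}$$
Thus a regular iteration never increases $\|u\|$, and it makes an update whenever $\|u\|\ge\sigma$. A union bound over the first irregular iteration shows that all iterations are regular, except with probability $O(nQe^{-L})$.

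Assume they are. Suppose a scale starts with $\|u\|\le2\sigma$, as the first one does. If it ended with $\|u\|>\sigma$, then all its $J$ iterations would have made updates. By (4.2), $\|u\|^2$ would have dropped by at least $4\sigma^2$, a contradiction. So the scale ends with $\|u\|\le\sigma$. By induction, the final error is at most $\delta$.

It remains to count queries. Write $K_\sigma=T/\sigma\ge1$. With constants depending on $\eta$, we have
$$J\in O(K_\sigma^2),\qquad m\in O(LK_\sigma^4),\qquad1/\varphi_\sigma\in O\big(K_\sigma^{2+2/\eta}e^{K_\sigma^2/(2r^6)}\big).$$
So one scale costs $O\big(nK_\sigma^2+L^2K_\sigma^{8+2/\eta}e^{K_\sigma^2/(2r^6)}\big)$ queries. The values $K_\sigma$ double until they reach $K$, so the last scale dominates the sum. Replacing $r^6$ by $r^7$ absorbs the power of $K$ in the second term. Each query accounts for $O(n)$ operations. □

**Corollary 8.** *For every $\zeta>0$ there are $C,\alpha>0$ with the following property. If $t\ge Cn$ and $\tau\ge C\ln^2t$, then with at most $t$ queries and time $O(nt)$,*
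$$P\Big[\|M^{A_d}(1^n)-d\|^2>\tau^2\max\Big\{\frac{Cn}t,\frac{2+\zeta}{\ln t}\Big\}\Big]\le e^{-t^\alpha}$$
*for every $d\in[0,1]^n$ and every sanitizer with perturbation $\tau$.*

*Proof.* Choose $\eta$ with $2/r^8\le2+\zeta$. Take $L=t^{\eta/3}$, and take $\delta=T/K$, where
$$K^2=\min\{4t/(Cn),\ 2r^8\ln t\}.$$
Then $\delta^2$ is at most the stated error. For large $C$ we have $K\ge1$ and $T\ge2^{14}K^4/\eta^3$, which is (4.1). Also $Q\le C_\eta(4t/C+t^{1-\eta/3})\le t$. The failure probability is $O(t^2e^{-L})$, which is at most $\exp(-t^{\eta/4})$ because $t\ge C$. □

A different adversary, analyzed in the Appendix, needs very little interaction.

**Lemma 9.** *If $\tau\ge\sqrt n$ and $\tau\in o(\sqrt{n\log n})$, then a two-round adversary $\epsilon$-defeats perturbation $\tau$ with $O(\tau^2)$ queries and time $O(n\tau^2)$.*

**Lower bounds.** We now allow unlimited computation. An adversary *succeeds* if its error is below $\epsilon\Delta^n_{dist}$. Recall that $\Lambda=2\tau^2/(\kappa n)$.

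**Lemma 10.** *Let $\tau/\sqrt n\to\infty$ and $\zeta\in(0,1)$. There are an assembled sanitizer with perturbation $\tau$ and a distribution of databases for which the success probability is $o(1)$, uniformly over*

*(a) all adversaries making $t\le e^{(1-\zeta)\Lambda}$ queries, and*

*(b) all non-adaptive adversaries making $t\le ne^{(1-\zeta)\Lambda}$ queries.*

*Proof.* Choose $\kappa'>\kappa$ and $\omega\in(0,1)$ with $(1-\omega)^2\kappa/\kappa'\ge1-\zeta/2$. Put $\rho=e^{-(1-\zeta/2)\Lambda}$, which tends to zero. Let $d=d(z)$ be as in (H), with $z$ uniform. The sanitizer rounds the true answer to the nearest number of the form
$$\sum_{i\in q}b_i+2\tau Z(q),\qquad Z(q)\in\mathbb Z.$$

Write $\sum_{i\in q}(d_i-b_i)=S_0+S_q$, where $S_0=\frac h2\sum_{i\le k}z_i$ and $S_q=\frac h2\sum_{i\le k}\pm z_i$, with a plus sign exactly when $i\in q$. By (2.1), each of these sums has absolute value at least $y$ with probability at most $2e^{-2y^2/(\kappa'n)}$. In particular, the event $\mathcal E=\{|S_0|\le\omega\tau\}$ has probability $1-o(1)$.

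On $\mathcal E$, the inequality $|Z(q)|\ge j\ge1$ implies $|S_q|\ge(1-\omega)j\tau$, which has probability at most $2\rho^j$. So for large $n$ and every fixed $q$,
$$E\big[|Z(q)|\,1_{\mathcal E}\big]\le4\rho.\tag{4.3}$$
Fix the coins of the adversary.

(a) Consider the run in which every reply has $Z=0$. Its queries and its output do not depend on $z$. By (4.3), the actual run coincides with it except with probability $4t\rho+o(1)=o(1)$. Now apply (3.2).

(b) The queries $q_1,\dots,q_t$ are fixed, and $t\rho\le ne^{-\zeta\Lambda/2}$. Let $U=ne^{-\zeta\Lambda/4}$. By (4.3) and Markov's inequality, $\sum_j|Z(q_j)|\le U$ with probability $1-o(1)$. The number of vectors in $\mathbb Z^t$ with $l_1$ norm at most $U$ is at most
$$\rho^{-U}\sum_{v\in\mathbb Z^t}\rho^{\|v\|_1}=\rho^{-U}\Big(\frac{1+\rho}{1-\rho}\Big)^t\le e^{U\Lambda+4t\rho}=e^{o(n)}.$$
Each vector determines one output, so a union bound with (3.2) finishes the proof. □

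**Lemma 11.** *There is a constant $\beta>0$ such that, for large $n$ and $\tau\ge2$, every adversary making $t\le(\beta\tau/\pi)^2$ queries fails with probability at least $\beta/4$ on some database and some sanitizer with perturbation $\tau$.*

*Proof.* Use (H) with $\kappa'=2\kappa$ and uniform $z$. Draw the sanitizer at random, by adding to each true answer an independent error with density $\psi^2$. Here $\psi(y)=\tau^{-1/2}\cos(\pi y/(2\tau))$ on $[-\tau,\tau]$, and $\psi=0$ elsewhere. We may assume that no query is repeated. For $|v|\le1$,
$$\int\psi(y)\psi(y-v)\,dy=1-\tfrac12\int(\psi(y)-\psi(y-v))^2dy\ge1-\tfrac12\int(\psi')^2=1-\frac{\pi^2}{8\tau^2}.$$

Fix the adversary's coins and all coordinates of $z$ except $z_i$. Flipping $z_i$ changes each true answer by at most $1$. Let $f_+$ and $f_-$ be the two resulting densities of the sequence of replies. Integrating out the replies from last to first gives
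$$\int\sqrt{f_+f_-}\ge\Big(1-\frac{\pi^2}{8\tau^2}\Big)^t\ge1-\frac{\pi^2t}{8\tau^2}.$$
Their total variation distance is at most $\big(2-2\int\sqrt{f_+f_-}\big)^{1/2}\le\pi\sqrt t/(2\tau)\le\beta/2$.

So the output $c$ satisfies $E[w_i(c)z_i]\le\beta/2$ for each $i$, and $E\langle w(c),z\rangle\le\beta k/2$. If the failure probability is $p$, then (3.1) gives $E\langle w(c),z\rangle\ge(\beta-2p)k$. Hence $p\ge\beta/4$, and the same holds for some fixed database and sanitizer. □

**Theorem 12.** *Fix one of the error measures of Section 3, and fix $\epsilon\in(0,1/2)$ and $\zeta\in(0,1)$. Let $\tau\ge\sqrt n$ with $\tau\in O(\sqrt{n\log n})$, and put $\Lambda=2\tau^2/(\kappa n)$.*

*(i) Some adversary $\epsilon$-defeats perturbation $\tau$ with $t\in O(\tau^2+e^{(1+\zeta)\Lambda})$ queries and time $O(nt)$. If $\tau\in o(\sqrt{n\log n})$, then $O(\tau^2)$ queries in two rounds suffice.*

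*(ii) If $\tau/\sqrt n\to\infty$, every adversary that $\epsilon$-defeats perturbation $\tau$ makes $\Omega(\tau^2+e^{(1-\zeta)\Lambda})$ queries.*

*(iii) If $\tau/\sqrt n\to\infty$, every non-adaptive adversary that does so makes at least $ne^{(1-\zeta)\Lambda}$ queries for large $n$.*

*Proof.* Choose $\kappa'\in(0,\kappa)$ and $\zeta'>0$ with $(2+\zeta')/\kappa'\le2(1+\zeta)/\kappa$. Apply Corollary 8 with $\zeta'$ and
$$t=\big\lceil\max\{C\tau^2/\kappa',\ e^{(1+\zeta)\Lambda}\}\big\rceil.$$
We have $t\ge Cn$, and $t$ is polynomially bounded, so $\tau\ge C\ln^2t$ for large $n$. The squared error is at most $\kappa'n$ except with negligible probability. Rounding the output and applying (R) proves the first claim in (i). The second claim is Lemma 9. Parts (ii) and (iii) follow from Lemmas 10 and 11. □

**Corollary 13.** *(a) Perturbation $\tau$ can be $\epsilon$-defeated with $o(n\log n)$ queries if and only if $\tau\in o(\sqrt{n\log n})$. In that case polynomial time and two rounds suffice.*

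*(b) Let $\tau^2=\frac12\theta\kappa n\ln n$ with $\theta>0$ fixed, and let $\alpha>1$. Then $n^\alpha$ queries suffice if $\theta<\alpha$, and do not suffice if $\theta>\alpha$. The same number of non-adaptive queries does not suffice if $\theta>\alpha-1$.*

*Proof.* For (a), apply Theorem 12(i) to $\max\{\tau,\sqrt n\}$, and use Lemma 11 for the converse. For (b), apply Theorem 12 with $\Lambda=\theta\ln n$ and small $\zeta$. □

## 5 Concluding remarks

**Randomized sanitizers.** Suppose each call returns an independent random reply, always within $\tau$ of the true answer, whose distribution depends only on $d$ and the query. Our upper bounds still hold. Define $G$ from the expected replies. Lemma 4 applies to these, and the sampling estimates use only independence and the bound on each error.

**Curators with memory.** The improvement does not extend to curators whose replies depend on earlier queries. Consider the $l_2$ metric, with $\epsilon\le1/10$ and $\tau/\sqrt n\to\infty$. Let $d$ have density proportional to $e^{-\|d\|^2/2}$ on $[0,1]^n$. The curator rounds as in Lemma 10, but centers the grid at the conditional mean of the true answer given the earlier replies.

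The conditional distribution of $d$ is a standard Gaussian restricted to a convex set. Under such a distribution, a 1-Lipschitz function deviates from its mean by $y$ or more with probability at most $2e^{-y^2/4}$ [19, Theorem 3.16]. So every reply has $E|Z|\le4e^{-\tau^2/(4n)}$.

If $t\le ne^{\tau^2/(8n)}$, the count in Lemma 10(b) leaves only $e^{o(n)}$ likely outputs for each choice of the adversary's coins, even for an adaptive adversary. The density of $d$ is at most $e^{n/2}$, and a ball of radius $\epsilon\sqrt n$ has volume at most $(\epsilon\sqrt{2\pi e})^n$. Hence each output is correct with probability at most $0.7^n$, and the attack fails.

**Arbitrary replies.** Like [16], we require the error bound on every query. Lemma 10 shows why this matters above $\sqrt n$: all the information may sit in a vanishing fraction of the queries.

**Rounds.** We do not know whether a bounded number of rounds achieves the exact exponent in Theorem 12(i) when $\tau$ is of order $\sqrt{n\log n}$.

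## 6 Appendix

*Proof of Lemma 4.* (a) Since $F$ is multilinear, for $s\sim\mu_{rx}$ we have
$$E[F(s)(s_i-rx_i)]=(1-r^2)G_i(x).\tag{6.1}$$
The functions $(s_i-rx_i)/\sqrt{1-r^2}$ are orthonormal under $\mu_{rx}$. Apply Bessel's inequality to $F(s)-\langle s,u\rangle$, which is bounded by $T$. This gives $(1-r^2)\|G(x)-u\|^2\le T^2$. The claim follows from $1-r^2\ge\eta$ and $\|u\|\le T$.

(b) Put $Y(x)=\langle G(x),u\rangle$ and $\theta_0=T/(r^2\|u\|^2)\le\eta$. For $|\theta|\le\theta_0$, the distribution $\mu_{\theta u}$ is well defined. The partial derivatives of $F$ are multilinear, so
$$E_{\mu_{\theta u}}Y=\langle(\nabla F)(r\theta u),u\rangle=\frac1r\frac{d}{d\theta}F(r\theta u).$$
Averaging over $\theta$ and using (2.2), we obtain
$$\frac1{2\theta_0}\int_{-\theta_0}^{\theta_0}E_{\mu_{\theta u}}Y\,d\theta=\frac{F(r\theta_0u)-F(-r\theta_0u)}{2r\theta_0}\ge\|u\|^2-\frac T{r\theta_0}=\eta\|u\|^2.$$
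Fix $\theta\in[-\theta_0,\theta_0]$ with $E_{\mu_{\theta u}}Y\ge\eta\sigma^2$, and let $\mathcal E=\{Y\ge\eta\sigma^2/2\}$. By (a) we have $Y\le2T^2/\sqrt\eta$, and therefore
$$\mu_{\theta u}(\mathcal E)\ge\frac{\eta^{3/2}\sigma^2}{4T^2}.\tag{6.2}$$

We transfer this bound to the uniform distribution $\mu_0$. The density of $\mu_{\theta u}$ with respect to $\mu_0$ is $V(x)=\prod_i(1+\theta u_ix_i)$. Let $p=1+\eta\le1/r$. For $|y|\le\eta$, Taylor's theorem gives $(1+y)^p\le1+py+p\eta y^2/(2r)$. Hence
$$E_{\mu_0}V^p\le\exp\Big(\frac{p\eta\theta^2\|u\|^2}{2r}\Big)\le\exp\Big(\frac{\eta T^2}{2r^6\sigma^2}\Big).\tag{6.3}$$
By Hölder's inequality, $\mu_{\theta u}(\mathcal E)\le(E_{\mu_0}V^p)^{1/p}\mu_0(\mathcal E)^{\eta/p}$. Substituting (6.2) and (6.3) gives $\mu_0(\mathcal E)\ge\varphi_\sigma$. □

For the remaining proofs, let $\|X\|_{\psi_j}=\inf\{y>0:Ee^{|X/y|^j}\le2\}$ for $j=1,2$. We use the inequality $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$ and the following form of Bernstein's inequality. Both are in [18, Sections 2.7 and 2.8].

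**Theorem 14** (Bernstein). *There is an absolute constant $C$ with the following property. If $X_1,\dots,X_m$ are independent, $\|X_j\|_{\psi_1}\le S$ and $1\le L\le m$, then $|\frac1m\sum_j(X_j-EX_j)|\le CS\sqrt{L/m}$, except with probability $2e^{-L}$.*

*Proof of Lemma 5.* By (6.1), each term of $g_m(x)$ has mean $G(x)$. By (2.1), $\|\langle s-\tilde s,v\rangle\|_{\psi_2}\in O(1)$ for every unit vector $v$. By (2.2),
$$|F(s)-F(\tilde s)|\le2T+|\langle s-\tilde s,u\rangle|,$$
so this difference has $\psi_2$ norm $O(T)$. The inner product of each term with $v$ thus has $\psi_1$ norm $O(T/\eta)$, and Theorem 14 gives (a).

For (b), take a $1/2$-net of the unit sphere with at most $5^n\le e^{2n}$ points. Apply (a) to each point, with $2n+L$ in place of $L$. The norm of a vector is at most twice its largest inner product with a point of the net, which proves (b). Neither argument requires the terms to have the same center. □

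*Proof of Lemma 9.* Use the estimate $c=0$ throughout, so that $u=d$ and $\|u\|\le\sqrt n\le T$. Take $\eta=r=1/2$, so that $\|G(x)\|\le3T$. Put
$$f(x)=F(x/2),\qquad\omega=\kappa/7,\qquad\lambda=\frac{T}{\omega^2n},\qquad N=\lceil n^{1/4}\rceil.$$
Both $\lambda T$ and $\lambda^2n$ are $o(\log n)$.

*First round.* Draw $N$ groups of $N$ independent uniform centers. For each center $x$, let $\tilde f(x)$ be the average of $F$ over $N$ samples from $\mu_{x/2}$. From each group select one center, with probability proportional to $e^{\lambda\tilde f(x)}$. Call the selected centers $x^1,\dots,x^N$.

*Second round.* Compute $g=\frac1N\sum_jg_m(x^j)$, with $m=\lceil48C_0^2T^2/(\omega^2N)\rceil$. Output the rounding of $\Pi(g)$ from Section 3.

This takes $O(N^3+Nm)=O(\tau^2)$ queries, with $O(n)$ operations per query. The analysis has three steps.

*Step 1: an ideal distribution of centers.* Let $\nu$ be the distribution on $\{\pm1\}^n$ proportional to $e^{\lambda f}$, and let $y_i=\tanh(\lambda d_i/2)$. The distribution $\mu_y$ is proportional to $e^{\lambda\langle x,d\rangle/2}$, so (2.2) gives $\nu\le e^{2\lambda T}\mu_y$ pointwise. For $v=E_\nu x-y$, Jensen's inequality and (2.1) give
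$$\|v\|^2\le\ln E_\nu e^{\langle x-y,v\rangle}\le2\lambda T+\|v\|^2/2.$$
Hence $\|v\|\le2\sqrt{\lambda T}$.

The function $f$ is affine in $x_i$, with slope $G_i(x)/2$. Conditioning on the other coordinates yields Callen's identity [2]:
$$E_\nu x_i=E_\nu\tanh(\lambda G_i(x)/2).$$
Since $|\tanh w-w|\le w^2$ for all real $w$, we conclude that
$$\|E_\nu G-d\|_1\le\frac2\lambda\|v\|_1+\frac\lambda2\big(E_\nu\|G\|^2+\|d\|^2\big)\le4\omega n+5\lambda T^2=4\omega n+o(n).\tag{6.4}$$

*Step 2: the selected centers are nearly ideal.* Let $V$ be the density of $\nu$ with respect to $\mu_0$. Then
$$E_{\mu_0}V^2\le e^{4\lambda T}\prod_i(1+y_i^2)\le e^{4\lambda T+\lambda^2n/4}=n^{o(1)}.$$
Let $\bar V$ be the average of $V$ over one group. First suppose that the selection used $f$ instead of $\tilde f$. Given the group, the probability of selecting a center in a set $\mathcal E$ would be $\frac1N\sum V1_{\mathcal E}/\bar V$. This is within $|\bar V-1|$ of $\frac1N\sum V1_{\mathcal E}$, whose mean is $\nu(\mathcal E)$. So the total variation distance from $\nu$ would be at most $E|\bar V-1|\le n^{o(1)}/\sqrt N$.

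Next, $F(s)-\langle x,d\rangle/2$ has $\psi_1$ norm $O(T)$ under $\mu_{x/2}$. By Theorem 14, with probability $1-O(1/n)$ every center of the group has $|\tilde f-f|\in O(T\sqrt{(\log n)/N})$. In that case, using $\tilde f$ changes each selection probability by a factor $1\pm n^{-1/8+o(1)}$. Thus the $x^j$ are independent, and their common distribution is within total variation distance $n^{-1/8+o(1)}$ of $\nu$.

*Step 3: concentration.* Let $\bar G=\frac1N\sum_jG(x^j)$. Step 2 and the bound $\|G\|\le3T$ give $\|E\bar G-E_\nu G\|\in o(\sqrt n)$.

The quantity $\|\bar G-E\bar G\|$ has mean at most $3T/\sqrt N$, and changing one center changes it by at most $6T/N$. By McDiarmid's bounded differences inequality, it is at most $3T/\sqrt N+TN^{-1/4}\in o(\sqrt n)$, except with probability $e^{-\sqrt N/18}$.

Finally, condition on the selected centers, and apply Lemma 5(b) with $L=n$ to all $Nm\ge3n$ terms. It gives $\|g-\bar G\|\le\omega\sqrt n$, except with probability $2e^{-n}$.

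Together with (6.4), these bounds show that $\|g-d\|_1\le6\omega n$ for large $n$, except with negligible probability. Then
$$\|\Pi(g)-d\|^2\le\|\Pi(g)-d\|_1\le\tfrac67\kappa n,$$
and (R) completes the proof. □
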